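\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\top}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[1]{\langle #1\rangle}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Randomized Multi-Agent Communication Complexity\\
of Feature-Distributed Optimization in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider generalized linear models whose $d$ features, observed on $n$ samples, are divided evenly among $m$ agents. Accelerated first-order methods have every agent send a vector of length $n$ in each of $T$ iterations. We show that this cost is inherent in high dimension. If $T$ exceeds an absolute constant and $\min\{n,d\}\ge C(mT)^{13}$, then every randomized protocol for ridge-regularized least squares or least absolute deviations must communicate $\Omega(m\min\{n,d\}T)$ bits. The messages, the number of rounds, and the local computations are unrestricted, and every message may be heard by all agents. For $d\ge n$ the bound is attained, up to a logarithmic factor, on every connected network. The same argument shows that minimizing an average of $m$ quadratics of condition number $\kappa\ge Cm$ to relative accuracy $\eps\le\kappa^{-2}$, in dimension $d\ge\eps^{-C}$, takes $\Omega(d\sqrt{m\kappa}\log(1/\eps))$ bits.
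\end{abstract}

\section{Introduction}\label{sec:intro}
Let $X\in\R^{n\times d}$ be a design matrix, and let $\ell_i(\cdot)=\ell(\cdot,y_i)$ be the convex loss associated with the $i$th response. The columns of $X=[X_1\ \cdots\ X_m]$ are divided among $m\ge2$ agents, each of which holds at least $\lfloor d/m\rfloor$ of them, and the first agent holds the responses. With $\theta=[\theta_1;\dots;\theta_m]$ divided in the same way, the agents want to minimize the regularized empirical risk
\begin{equation}\label{eq:ERM}
F(\theta)=\frac1n\sum_{i=1}^n\ell_i\big((X\theta)_i\big)+\sum_{j=1}^m r_j(\theta_j)\,,
\end{equation}
where $r_j$ is a closed convex function known to agent $j$. Agent $j$ only has to output its own block $\theta_j$.

Ancelin, Bahmani, and Romberg \cite{ABR21} solve \eqref{eq:ERM} over a network by a primal--dual method in which every agent transmits vectors of length $n$ in every iteration. They leave open whether this cost belongs to the problem or only to the method. The cost has three factors: the number of agents, the length of a message, and the number of iterations. Each might conceivably be reduced, by sampling the agents, by compressing the messages, or by preconditioning. We prove that in high dimension no combination of such devices reduces the product by more than a logarithmic factor.

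Our lower bounds hold in the \emph{blackboard model}. The agents share a random string and write bits on a board that all of them can read. The board and the random string determine who writes next and when the protocol ends. Each bit, and each output, is an arbitrary measurable function of the agent's data, the board, and the random string. The cost is the number of bits written. A protocol on any network, with a schedule determined by the earlier messages, can be run on the board at no extra cost.

The factor $m$ needs an argument that involves all the agents at once. If the agents are merged into two coalitions, the problem can be solved with about $nT$ bits, where $T$ is the iteration count. Moreover, randomization does reduce the dependence on $m$ for natural instances. For example, if $\norm{X_j}\approx\norm X/\sqrt m$ for all $j$, accelerated randomized coordinate descent \cite{AQRY16}, applied to the blocks, solves least squares with $O(\sqrt m\,T)$ exchanges of vectors. Our hard instances are of the opposite kind, with each agent holding a random subspace of low dimension.

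In Section~\ref{sec:instance} we describe these instances. The results and their assumptions are stated in Section~\ref{sec:bounds}, and the proofs are in Appendices~\ref{apx:speed}--\ref{apx:aux}. Throughout, $c$ and $C$ denote positive absolute constants, and $\norm\cdot$ is the Euclidean or the operator norm.

\subsection{Related work}
Most lower bounds in distributed optimization restrict the iterates to the span of vectors produced by local operations. This is the case for sample-distributed problems \cite{AS15,SBB19}, for compressed communication \cite{HHY23}, and for problems with coupled constraints \cite{YRK24}. The closest result of this type is that of Chen, Luo, and Zhang \cite{CLZ17}, who show that the accelerated number of rounds is optimal for a class of span methods with distributed features. Other bounds drop the span assumption but count oracle calls, either to the summands of a finite sum \cite{WS16} or to a matrix--vector product \cite{SER18,BHSW20,DEM26}. None of these applies to agents that may send arbitrary functions of their data.

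Lower bounds in bits start with Tsitsiklis and Luo \cite{TL87}, who obtain $\Omega(d\log(1/\eps))$ for two agents. Korhonen and Alistarh \cite{KA21} extend this to the order $md\log(1/\eps)$ for $m$ agents with quadratic objectives. These bounds do not contain the polynomial iteration count of first-order methods. Regression has been studied with partitioned rows \cite{VWW20,GLP24} and with additively shared data \cite{LLW23}; the bounds of order $d^2$ proved or used there come from solving consistent linear systems exactly. For distributed features, Chen and Zhang \cite{CZ26} find the order $mn\log n$ for sparse regression with well-conditioned random designs, where logarithmically many iterations suffice. Theorems~\ref{thm:main} and~\ref{thm:samples} below give the full product of the number of agents, the dimension, and the iteration count.

Several ideas in the proof are borrowed. The bidiagonal system hidden in our instance is the classical hard instance for first-order methods \cite{Nes04}. Following the overlap between what is known and a hidden vector is the approach of Simchowitz, El Alaoui, and Recht \cite{SER18} to query lower bounds. Conditioning on the earlier part of a hidden chain is familiar from pointer chasing \cite{NW93}. Lemma~\ref{lem:regular} is a continuous analog of the density-restoring partitions of G\"o\"os, Pitassi, and Watson \cite{GPW17}.

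\section{The random subspace instance}\label{sec:instance}
Let $N$ be a multiple of $m$, and set $p=1/m$ and $\sigma=\sqrt{1-p}$. Agent $j$ receives an orthogonal projection $P_j$ of rank $pN$ in $\R^N$. The projections are independent and uniformly distributed. The parameter is $\theta=(\theta_1,\dots,\theta_m)$ with $\theta_j\in\range(P_j)$, and the design is
\[
A\theta=\sum_{j=1}^m\theta_j\,,\qquad A^\T u=(P_1u,\dots,P_mu)\,.
\]
Once each agent picks an orthonormal basis of its subspace, $A$ is an $N\times N$ matrix of which each agent holds $N/m$ columns. The response is a fixed unit vector $u_0$. If the subspaces are spanned by the blocks of a standard Gaussian matrix $G=[G_1\ \cdots\ G_m]$, then $\norm A\le\norm G/\min_js_{\min}(G_j)$. The extreme singular values of an $N\times k$ Gaussian matrix lie within $\sqrt N\pm(\sqrt k+t)$ with probability at least $1-2e^{-t^2/2}$ \cite{DS01}. Hence
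\begin{equation}\label{eq:normA}
\Pr(\norm A>8)\le 2(m+1)e^{-cN}.
\end{equation}

The analysis, but not the protocol, uses exact queries to the projections. Suppose that a uniform projection $P$ has been revealed on an invariant subspace $U$ with $\dim U\le pN/2$. We write $\nu_U$ for the law under which $P$ has the revealed values on $U$ and is a uniform projection of the remaining rank on $U^\perp$. For a unit vector $f\perp U$, rotation invariance gives
\begin{equation}\label{eq:query}
Pf=\beta f+\sqrt{\beta(1-\beta)}\,g\,,
\end{equation}
where $\beta=\norm{Pf}^2$ and $g$ is uniform on the unit sphere orthogonal to $U$ and $f$. Given $Pf$, the law of $P$ is $\nu_{U+\spn(f,g)}$.

We define a chain of such queries. Start with $E_{0,j}=\{0\}$ and $f_{0,j}=u_0$. In step $k\ge0$, query $P_j$ at $\hat f_{k,j}$, the normalized component of $f_{k,j}$ orthogonal to $E_{k,j}$. Denote the answer in \eqref{eq:query} by $(\beta_{k,j},g_{k+1,j})$, and set
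\[
E_{k+1,j}=E_{k,j}+\spn(\hat f_{k,j},g_{k+1,j})\,,\qquad
f_{k+1,j}=\frac1{\sqrt{m-1}}\sum_{i\ne j}g_{k+1,i}\,.
\]
The next input $f_{k+1,j}$ of an agent is thus made of the outputs of the \emph{other} agents. With $a_{k,j}=P_j\hat f_{k,j}/\sqrt{\beta_{k,j}}$, define
\[
u_k=\frac1{\sqrt m}\sum_{j=1}^mg_{k,j}\quad(k\ge1)\,,\qquad
v_k=\frac1{\sqrt m}(a_{k,1},\dots,a_{k,m})\quad(k\ge0)\,.
\]
On these vectors the design is nearly bidiagonal. We write $\norm Y_{L^2}=(\E\norm Y^2)^{1/2}$.

\begin{lem}\label{lem:geometry}
Let $1\le L\le N/(8m)$, and put $v_{-1}=0$, $\sigma_0=1$, and $\sigma_k=\sigma$ for $k\ge1$. The vectors $v_0,\dots,v_L$ are orthonormal, and $u_k\perp u_0$ for $k\ge1$. Each of the errors
\begin{gather*}
\inp{u_k,u_l}-\mathbf 1_{k=l}\qquad(0\le k,l\le L+1)\,,\\
Av_k-\sigma_ku_k-\sigma u_{k+1}\,,\qquad A^\T u_k-\sigma v_{k-1}-\sigma_kv_k\qquad(0\le k\le L)
\end{gather*}
has $L^2$ norm at most $C\sqrt{mL/N}$.
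\end{lem}

An accurate solution of $A\theta\approx u_0$ must therefore be correlated with a vector $v_K$ far along the chain. We show that knowledge moves along the chain by only a bounded number of steps for every $mN$ bits. In outline, the transcript is cut into phases of $cmN$ bits, and $q(k,t)$ measures the part of the outputs $g_{k,j}$ that can be predicted after $t$ phases. In one phase most agents write only a small fraction of $N$ bits. Such an agent passes on only a small fraction of what has newly become predictable about its input. This leads to
\[
q(k+1,t+1)\le\tfrac12\,q(k,t)+\tfrac12\,q(k,t+1)+\text{a small error}\,.
\]
Two points require care. The small contributions of $m$ agents must not add up coherently, or the factor $m$ would be lost. Also, the two coefficients must sum to one, or the errors would grow exponentially along the chain.

\section{Communication bounds}\label{sec:bounds}
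We use the normalization of \cite{ABR21}. The agents know constants $\chi$ and $R$ such that
\begin{equation}\label{eq:bounds}
\norm X\le\chi\qquad\text{and}\qquad\norm{\hat\theta}\le R
\end{equation}
for a minimizer $\hat\theta$ of \eqref{eq:ERM}. We consider two classes of nonnegative convex losses. The first consists of the $\rho$-Lipschitz losses, such as $\rho|z-y|$. The second consists of the losses with a $(\rho^2/2)$-Lipschitz derivative, such as $\rho^2(z-y)^2/4$; these are square root Lipschitz in the sense of \cite{ABR21}. For a target accuracy $\eps$, the respective iteration counts of accelerated methods are
\begin{equation}\label{eq:T}
T=\frac{\chi R\rho}{\sqrt n\,\eps}\quad\text{(Lipschitz)}\,,\qquad
T=\frac{\chi R\rho}{\sqrt{n\eps}}\quad\text{(smooth)}\,.
\end{equation}

\begin{thm}\label{thm:main}
Let the loss be $\rho|z-y|$ or $\rho^2(z-y)^2/4$, with the corresponding $T$ from \eqref{eq:T}. Suppose that $m\ge2$, $T\ge C$, and $\min\{n,d\}\ge C(mT)^{13}$. There are a response vector and a ridge regularizer, both of which may be given to all agents, with the following property. If a randomized blackboard protocol achieves $F(\theta)\le F(\hat\theta)+\eps$ with probability at least $2/3$ for every design satisfying \eqref{eq:bounds}, then on some such design its expected cost is at least
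\[
c\,m\min\{n,d\}\,T\quad\text{bits}.
\]
\end{thm}

Standard methods give a corresponding upper bound, which we record for comparison.

\begin{prop}\label{prop:upper}
Assume \eqref{eq:bounds} and $T\ge1$. On every connected network, a deterministic protocol solves \eqref{eq:ERM} to accuracy $\eps$ for Lipschitz losses with $O(mnT\log(mT))$ bits in total. For smooth losses the same holds with $O\big(mn\log(2+\sum_i\ell_i(0)/(n\eps))\big)$ further bits.
\end{prop}

Thus, for $T\ge C$ and $d\ge n\ge C(mT)^{13}$, the total communication is $mnT$ up to a logarithmic factor, whatever the network. In this range the cost questioned in \cite{ABR21} is inherent. On average, each agent has to send a constant number of bits per sample for each iteration that an accelerated method would take.

The transposed instance gives a bound for the more common setting in which the samples are distributed.

\begin{thm}\label{thm:samples}
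Let $m\ge2$, $\kappa\ge Cm$, $0<\eps\le\kappa^{-2}$, and $d\ge\eps^{-C}$, and put $\mu=1/(\kappa-1)$. Agent $j$ holds a quadratic $F_j$ on $\R^d$ with $\mu I\preceq\nabla^2F_j\preceq\kappa\mu I$, and $\hat w$ minimizes $\frac1m\sum_jF_j$. Suppose that on every such instance the board and the random string of a protocol determine a point $w$ with $\norm{w-\hat w}\le\eps\norm{\hat w}$ with probability at least $2/3$. Then on some instance its expected cost is at least
\[
c\,d\sqrt{m\kappa}\,\log(1/\eps)\quad\text{bits}.
\]
\end{thm}

Accelerated variance reduction \cite{All18} solves this problem with $O(\sqrt{m\kappa}\log(1/\eps))$ gradients of individual agents. In the range of Theorem~\ref{thm:samples}, no compression or local training can therefore use fewer than a constant number of bits per coordinate of these gradients, even if the broadcasts of a server are free.

Both theorems follow from one statement about the chain.

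\begin{thm}\label{thm:speed}
Let $m\ge2$, $K\ge C$, and $e^{-cK}\le\zeta\le1$, and let $N\ge Cm^{13}K^7\zeta^{-12}$ be a multiple of $m$. Suppose that a randomized blackboard protocol on the inputs $P_1,\dots,P_m$ writes at most $cmNK$ bits, after which agent $j$ outputs $\theta_j\in\range(P_j)$. Then, with the convention $0/0=0$,
\[
\E\,\frac{|\inp{v_K,\theta}|}{\norm\theta}\le\zeta\,.
\]
\end{thm}

The results have a few limitations. First, the exponent $13$ is an artifact of the proof. Some restriction is necessary, since writing all the data on the board costs about $nd$ numbers. For $d=n$ we do not know whether Theorem~\ref{thm:main} holds down to $n\approx mT$. Second, we do not give a matching protocol for $d\ll n$. Third, we count total communication only, and say nothing about local computation or about the dependence of the number of rounds on the network.

\begin{thebibliography}{99}\small
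\bibitem{All18} Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{JMLR}, 18, 2018.
\bibitem{AQRY16} Z.~Allen-Zhu, Z.~Qu, P.~Richt\'arik, and Y.~Yuan. Even faster accelerated coordinate descent using non-uniform sampling. \emph{ICML}, 2016.
\bibitem{ABR21} B.~Ancelin, S.~Bahmani, and J.~Romberg. Decentralized feature-distributed optimization for generalized linear models. arXiv:2110.15283, 2021.
\bibitem{AS15} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem{BHSW20} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem{CLZ17} Z.~Chen, L.~Luo, and Z.~Zhang. Communication lower bounds for distributed convex optimization: Partition data on features. arXiv:1612.00599, 2016.
\bibitem{CZ26} Z.~Chen and W.~Zhang. Scalable estimation and inference for feature-distributed high-dimensional data. arXiv:2612.12417, 2026.
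\bibitem{DS01} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{DEM26} M.~Derezi\'nski, E.~Epperly, and R.~Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{GLP24} M.~Ghadiri, Y.~T. Lee, S.~Padmanabhan, W.~Swartworth, D.~Woodruff, and G.~Ye. Improving the bit complexity of communication for distributed convex optimization. \emph{STOC}, 2024.
\bibitem{GPW17} M.~G\"o\"os, T.~Pitassi, and T.~Watson. Query-to-communication lifting for BPP. \emph{FOCS}, 2017.
\bibitem{HHY23} Y.~He, X.~Huang, and K.~Yuan. Unbiased compression saves communication in distributed optimization: When and how much? \emph{NeurIPS}, 2023.
\bibitem{Kas77} B.~Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 41, 1977.
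\bibitem{KA21} J.~Korhonen and D.~Alistarh. Towards tight communication lower bounds for distributed optimisation. \emph{NeurIPS}, 2021.
\bibitem{LLW23} Y.~Li, H.~Lin, and D.~Woodruff. $\ell_p$-regression in the arbitrary partition model of communication. arXiv:2307.05117, 2023.
\bibitem{Nes04} Yu.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{NW93} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 22, 1993.
\bibitem{SBB19} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e. Optimal convergence rates for convex distributed optimization in networks. \emph{JMLR}, 20, 2019.
\bibitem{SLB11} M.~Schmidt, N.~Le Roux, and F.~Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. \emph{NeurIPS}, 2011.
\bibitem{SER18} M.~Simchowitz, A.~El Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
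\bibitem{TL87} J.~Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. \emph{J. Complexity}, 3, 1987.
\bibitem{VWW20} S.~Vempala, R.~Wang, and D.~Woodruff. The communication complexity of optimization. \emph{SODA}, 2020.
\bibitem{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WS16} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{YRK24} D.~Yarmoshik, A.~Rogozin, N.~Kiselev, D.~Dorin, A.~Gasnikov, and D.~Kovalev. Decentralized optimization with coupled constraints. arXiv:2407.02020, 2024.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:speed}}\label{apx:speed}
We write $Q_W$ for the orthogonal projection onto a subspace $W$. For a projection $P$ of rank $pN$ put $M=(P-pI)/\sqrt{p(1-p)}$, and let $M_j$ correspond to $P_j$. From $P^2=P$ we get
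\begin{equation}\label{eq:M}
\norm M=\sqrt{m-1}\,,\qquad\norm{Mf}^2=\norm f^2+\alpha\inp{f,Mf}\,,\qquad
\alpha=\frac{1-2p}{\sqrt{p(1-p)}}\in[0,\sqrt m]\,.
\end{equation}
The event that the answer to a query $f$ has a large component in a subspace $W$ is denoted by
\[
\mc D_s(f,W)=\big\{\norm{Q_WMf}^2>s^2\big(\norm{Mf}^2+\norm f^2\big)\big\}\,.
\]
Outside this event, $\norm{Q_WMf}\le s\sqrt m\norm f$.

\subsection{Phases and predictable parts}
Let $c_0\le1$ be the constant of Lemma~\ref{lem:concentration}. For a small absolute constant $c_1$ chosen at the end, set
\[
\xi=\frac{c_1\zeta^2}{m^2K}\,,\quad
D_0=\Big\lceil\frac{8mK}{c_0\xi^2}\Big\rceil\,,\quad
D=\Big\lceil\frac{D_0}{\xi^2}\Big\rceil\,,\quad
\delta=\frac{c_0}{32}\,,\quad
b=\Big\lfloor\frac{\delta(m-1)N}4\Big\rfloor\,.
\]
The hypothesis on $N$ says that $N$ is a large multiple of $mK\xi^{-6}$. It ensures that
\begin{equation}\label{eq:room}
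4D\le c_0\xi^2N\qquad\text{and}\qquad D_0\le pN/2\,.
\end{equation}

By fixing the random string we may assume that the protocol is deterministic. We append a last step in which agent $j$ writes a unit vector $s_j$ within distance $\zeta/4$ of $\theta_j/\norm{\theta_j}$, taken from a fixed net of size at most $(12/\zeta)^N$. If $\theta_j=0$, any point of the net will do. Since $\zeta\ge e^{-cK}$ and $K\ge C$, the total length is at most $t_0b$, where $t_0=\lfloor K/10\rfloor$, provided that $c$ is small and $C$ is large. We pad the transcript to this length, and write $\Pi_t$ for its first $tb$ bits.

Let $\mc H_k$ denote the answers to the queries of steps $0,\dots,k-1$. It determines $g_{k,j}$, $f_{k,j}$, and $E_{k,j}$ for all $j$. Given $\mc H_k$, the projections are independent with laws $\nu_{E_{k,j}}$. Each event $\{\Pi_t=\pi\}$ is a product set $S_1(\pi)\times\dots\times S_m(\pi)$. Therefore,
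\begin{equation}\label{eq:product}
\text{given $(\Pi_t,\mc H_k)$, the $P_j$ are independent with laws }\nu_{E_{k,j}}\big(\cdot\mid S_j(\Pi_t)\big)\,.
\end{equation}
We have $\Pr(\Pi_t=\pi\mid\mc H_k)=\prod_j\nu_{E_{k,j}}(S_j(\pi))$, and $\pi$ takes at most $2^{tb}$ values. Hence, for each $t\le t_0$, with probability at least $1-e^{-N}$,
\begin{equation}\label{eq:large}
\nu_{E_{k,j}}\big(S_j(\Pi_t)\big)\ge2^{-tb}e^{-N}\ge e^{-mNK}\qquad\text{for all }j\,.
\end{equation}

For $k\ge1$, let $W_{k,j,t}$ be spanned by $D$ leading eigenvectors of $\E[g_{k,j}g_{k,j}^\T\mid\Pi_t,\mc H_{k-1}]$, and define
\[
q(k,t)=\frac1m\sum_{j=1}^m\E\norm{Q_{W_{k,j,t}}g_{k,j}}^2\,.
\]
Clearly $q(1,t)\le1$. By \eqref{eq:query}, $q(k,0)\le2D/N\le\xi$. We will prove that for $1\le k\le K$ and $0\le t<t_0$,
\begin{equation}\label{eq:recursion}
q(k+1,t+1)\le\tfrac12\,q(k,t)+\tfrac12\,q(k,t+1)+C_1m^2\xi\,,
\end{equation}
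where the absolute constant $C_1\ge1$ does not depend on $c_1$.

Fix $k$ and $t$, and abbreviate $\mc F=(\Pi_t,\mc H_{k-1})$ and $\mc F'=(\Pi_{t+1},\mc H_{k-1})$. Put
\[
g_i=g_{k,i}\,,\qquad h_i=Q_{W_{k,i,t}}g_i\,,\qquad h_i'=Q_{W_{k,i,t+1}}g_i\,.
\]
In the next two subsections we also fix an agent $j$. Its input, and the parts of this input that are predictable before and after the phase, are
\[
f=f_{k,j}=\frac{\sum_{i\ne j}g_i}{\sqrt{m-1}}\,,\qquad
z=\frac{\sum_{i\ne j}h_i}{\sqrt{m-1}}\,,\qquad
z'=\frac{\sum_{i\ne j}h_i'}{\sqrt{m-1}}\,.
\]
The vectors $f$, $z$, $z'$, and $f-z'$ all have norm at most $\sqrt m$.

\subsection{Bounds for the input of an agent}
Let $\Sigma_i=\E[g_ig_i^\T\mid\mc F]$. Since $W_{k,i,t}$ is spanned by leading eigenvectors and $\tr\Sigma_i=1$,
\begin{equation}\label{eq:spectral}
\E[h_ih_i^\T\mid\mc F]\preceq\Sigma_i\,,\qquad
\E[(g_i-h_i)(g_i-h_i)^\T\mid\mc F]\preceq I/D\,.
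\end{equation}
The vector $g_i$ is a function of $\mc H_{k-1}$ and $P_i$. For $i\ne l$, the independence in \eqref{eq:product} therefore gives
\[
\E\inp{h_i,h_l}^2\le\E\tr(\Sigma_i\Sigma_l)=\E\inp{g_i,g_l}^2\le2/N\,.
\]
The same argument applies with $\mc F'$. The predictable parts are thus nearly orthogonal, and
\begin{equation}\label{eq:incoherent}
\E\Big|\norm z^2-\frac{\sum_{i\ne j}\norm{h_i}^2}{m-1}\Big|
+\E\Big|\norm{z'}^2-\frac{\sum_{i\ne j}\norm{h_i'}^2}{m-1}\Big|\le2m\sqrt{2/N}\le2m\xi\,.
\end{equation}

Next, let $V$ be a random subspace of dimension at most $D_0$. Given $\mc F$ or $\mc F'$, conditioning on $P_j$ does not change the law of $g_i$ for $i\ne j$. The second bound in \eqref{eq:spectral}, the inequality $D_0/D\le\xi^2$, and the triangle inequality yield
\begin{equation}\label{eq:diffuse}
\begin{aligned}
\norm{Q_V(f-z)}_{L^2}&\le\sqrt m\,\xi&&\text{if $V$ is a function of $(\mc F,P_j)$}\,,\\
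\norm{Q_V(f-z')}_{L^2}&\le\sqrt m\,\xi&&\text{if $V$ is a function of $(\mc F',P_j)$}\,.
\end{aligned}
\end{equation}

\subsection{Bounds for the output of an agent}
Write $M=M_j$ and $W=W_{k+1,j,t+1}$. The estimates \eqref{eq:chain-errors} in the proof of Lemma~\ref{lem:geometry}, together with $g_{k+1,j}\perp\hat f_{k,j}$, give
\begin{equation}\label{eq:typical}
\E\norm{Mf-g_{k+1,j}}\le C\sqrt m\,\xi\,,\qquad\E|\inp{f,Mf}|\le Cm\xi\,.
\end{equation}

Apply Lemma~\ref{lem:regular} to the law of $P_j$ given $(\Pi_t,\mc H_k)$, which is described in \eqref{eq:product}. This produces a statistic $Z$ and an $M$-invariant subspace $U$. Apply it separately to the law given $(\Pi_{t+1},\mc H_k)$ to obtain $Z'$ and $U'$. If the set $S_j$ is too small for the lemma, take the subspace to be $E_{k,j}$ and count the application as a failure. By \eqref{eq:large}, each application fails with probability at most $2\xi$.

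The construction of $U$ uses only $S_j(\Pi_t)$, $E_{k,j}$, and $P_j$, and $E_{k,j}$ is a function of $\mc H_{k-1}$ and $P_j$. Hence $U$ is a function of $(\mc F,P_j)$, and so also of $(\mc F',P_j)$. Likewise, $U'$ is a function of $(\mc F',P_j)$. Decompose
\[
z'=z_1+z_2\,,\qquad z_1=Q_Uz'\,.
\]
By \eqref{eq:diffuse},
\begin{equation}\label{eq:z1}
\E\norm{z_1-Q_Uf}\le\sqrt m\,\xi\,,\qquad\E\norm{z_1-Q_Uz}\le2\sqrt m\,\xi\,.
\end{equation}
Below, exceptional events of probability $O(\xi)$ are absorbed in the errors, using $\norm M\le\sqrt m$ and the bound $\sqrt m$ on the vectors. Note that $e^{-c_0\xi^2N}\le\xi$ by \eqref{eq:room}.

\subsubsection{The unpredictable part}
Given $(\Pi_{t+1},\mc H_k,Z')$, the vector $(I-Q_{U'})(f-z')$ and the subspace $W^+=W+\spn(f,z')$ are fixed. We apply \eqref{eq:regular} to them with $s=\xi$, and bound $Q_{U'}(f-z')$ by \eqref{eq:diffuse}. This gives
\begin{equation}\label{eq:hidden}
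\E\norm{Q_{W^+}M(f-z')}\le Cm\xi\,.
\end{equation}
For $0\le x\le1$ and $x'\ge0$ we have $x^2\le x'^2+2|x-x'|$. Therefore \eqref{eq:typical} and \eqref{eq:hidden} imply
\begin{equation}\label{eq:out1}
\E\norm{Q_Wg_{k+1,j}}^2\le\E\norm{Q_WMz'}^2+Cm\xi\,.
\end{equation}
Because $Mz_1\in U$ and $Mz_2\perp U$, we also have
\begin{equation}\label{eq:out2}
\norm{Q_WMz'}^2\le\norm{Q_{W+U}Mz'}^2=\norm{Mz_1}^2+\norm{Q_{W+U}Mz_2}^2\,.
\end{equation}

\subsubsection{Conservation of energy}
Although $\norm M$ is of order $\sqrt m$, the map $M$ nearly preserves the norms of $z_1$ and $z_2$. To see this, let $f^\perp=(I-Q_U)f$, which is fixed given $(\Pi_t,\mc H_k,Z)$. Applying \eqref{eq:regular} to $f^\perp$ and its span, with $s=\xi$, gives $\E|\inp{f^\perp,Mf^\perp}|\le Cm^{3/2}\xi$. Since $M$ is symmetric and $U$ is invariant,
\begin{align*}
\inp{Q_Uf,MQ_Uf}&=\inp{f,Mf}-\inp{f^\perp,Mf^\perp}\,,\\
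\inp{z',Mz'}&=\inp{f,Mf}-\inp{f+z',M(f-z')}\,,\\
\inp{z_2,Mz_2}&=\inp{z',Mz'}-\inp{z_1,Mz_1}\,.
\end{align*}
The first identity, \eqref{eq:typical}, and \eqref{eq:z1} show that $\E|\inp{z_1,Mz_1}|\le Cm^{3/2}\xi$. The second identity and \eqref{eq:hidden} give the same bound for $z'$, and the third then gives it for $z_2$. By \eqref{eq:M},
\begin{equation}\label{eq:energy}
\E\big|\norm{Mz_1}^2-\norm{z_1}^2\big|+\E\big|\norm{Mz_2}^2-\norm{z_2}^2\big|\le Cm^2\xi\,.
\end{equation}

\subsubsection{Agents that write few bits}
Call agent $j$ \emph{light} if it writes at most $\delta N$ bits in phase $t+1$. Condition on $\Pi_t$, $\mc H_k$, $Z$, and all $P_i$ with $i\ne j$. By \eqref{eq:product}, the other projections do not affect the conditional law of $P_j$, so \eqref{eq:regular} still holds unless Lemma~\ref{lem:regular} has failed.

Under this conditioning, $\Pi_{t+1}$ is determined by the string that agent $j$ writes in the phase. It therefore has at most $2^{\delta N+1}$ values for which $j$ is light. Each value determines the vector $z_2\perp U$ and the subspace $W+U$. A union bound gives
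\[
\Pr\big(j\text{ is light and }\mc D_{1/4}(z_2,W+U)\text{ occurs}\big)\le2\xi+2^{\delta N+1}e^{-c_0N/16}\le C\xi\,.
\]
Let $\eta_j=1/8$ if $j$ is light, and $\eta_j=1$ otherwise. For an agent that is not light we simply use $\norm{Q_{W+U}Mz_2}\le\norm{Mz_2}$. With \eqref{eq:energy}, we obtain
\[
\E\norm{Q_{W+U}Mz_2}^2\le\E\big[\eta_j\norm{z_2}^2\big]+Cm^2\xi\,.
\]
We combine this with \eqref{eq:out1}, \eqref{eq:out2}, and \eqref{eq:energy}, and use $\norm{z_2}^2=\norm{z'}^2-\norm{z_1}^2$. The result is
\begin{align}
\E\norm{Q_Wg_{k+1,j}}^2&\le\E\big[(1-\eta_j)\norm{z_1}^2+\eta_j\norm{z'}^2\big]+Cm^2\xi\nonumber\\
&\le\E\big[(1-\eta_j)\norm z^2+\eta_j\norm{z'}^2\big]+Cm^2\xi\,,\label{eq:agent}
\end{align}
where the second line follows from \eqref{eq:z1}.

\subsection{The recursion and its solution}
Let $\bar\eta_i=\sum_{j\ne i}\eta_j/(m-1)$. Averaging \eqref{eq:agent} over $j$ and using \eqref{eq:incoherent}, we get
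\[
q(k+1,t+1)\le\frac1m\sum_{i=1}^m\E\Big[\norm{h_i}^2+\bar\eta_i\big(\norm{h_i'}^2-\norm{h_i}^2\big)\Big]+Cm^2\xi\,.
\]
A phase has $b$ bits, so at most $(m-1)/4$ agents are not light, and $\bar\eta_i\le1/2$. Furthermore, $\bar\eta_i$ is determined by $\Pi_{t+1}$. Among the $D$-dimensional subspaces determined by $\mc F'$, the subspace $W_{k,i,t+1}$ captures the largest conditional second moment of $g_i$. As $W_{k,i,t}$ is one of these subspaces, $\E[\norm{h_i'}^2-\norm{h_i}^2\mid\mc F']\ge0$. We may thus replace $\bar\eta_i$ by $1/2$, which proves \eqref{eq:recursion}.

Induction on $k$ now gives
\[
q(k,t)\le2^t(3/4)^{k-1}+kC_1m^2\xi\qquad(1\le k\le K+1,\ 0\le t\le t_0)\,.
\]
For $k\in\{K,K+1\}$, this yields $q(k,t_0)\le2e^{-K/5}+2C_1c_1\zeta^2\le\zeta^2/16$, once $c_1$ and $c$ are small and $K$ is large.

It remains to bound the output. By the Cauchy--Schwarz inequality and the choice of $s_j$,
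\[
\frac{|\inp{v_K,\theta}|}{\norm\theta}\le\Big(\frac1m\sum_{j=1}^m\inp{a_{K,j},s_j}^2\Big)^{1/2}+\frac\zeta4\,.
\]
By \eqref{eq:a}, $a_{K,j}$ equals $\sqrt p\,f_{K,j}+\sigma g_{K+1,j}$ up to an $L^2$ error $C\sqrt{K/N}\le\zeta/4$. Also, $p\inp{f_{K,j},s_j}^2\le\frac1m\sum_i\inp{g_{K,i},s_j}^2$. Since $s_j$ is determined by $\Pi_{t_0}$, we have $\E\inp{g_{k,i},s_j}^2\le\E\norm{Q_{W_{k,i,t_0}}g_{k,i}}^2$. Altogether,
\[
\E\,\frac{|\inp{v_K,\theta}|}{\norm\theta}\le\sqrt{q(K,t_0)}+\sqrt{q(K+1,t_0)}+\frac\zeta2\le\zeta\,,
\]
which proves Theorem~\ref{thm:speed}.\qed

\section{Proofs of the bounds for optimization}\label{apx:opt}
\subsection{Proof of Theorem~\ref{thm:main}}
Set $N=m\lfloor\min\{n/2,d\}/m\rfloor\ge\min\{n,d\}/4$ and $L=\lfloor T/32\rfloor$. By Kashin's theorem \cite{Kas77}, since $N\le n/2$, there is an $n\times N$ matrix $B$ with orthonormal columns such that
\[
c\norm x\le\norm{Bx}_1/\sqrt n\le\norm x\qquad\text{for all }x\in\R^N\,.
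\]
Take the design $X=(\chi/8)BA$, padded with zero columns, and the response $y=\chi RBu_0/(16\sqrt L)$. Coefficients of the zero columns only increase a ridge penalty, so we discard them. Write the parameter as $R\theta/(2\sqrt L)$. For a suitable ridge coefficient, the objective equals $\Gamma\Phi(\theta)$, where
\begin{align*}
\Phi(\theta)&=\frac{\norm{B(A\theta-u_0)}_1}{\sqrt{n/L}}+\frac{\norm\theta^2}L\,,&
\Gamma&=\frac{\chi R\rho}{16\sqrt n\,L}&&\text{(absolute loss)}\,,\\
\Phi(\theta)&=L\norm{A\theta-u_0}^2+\frac{\norm\theta^2}L\,,&
\Gamma&=\frac{(\chi R\rho)^2}{1024\,nL^2}&&\text{(squared loss)}\,.
\end{align*}
In both cases $\Gamma\ge\eps$.

Let $\mc E$ be the event that $\norm A\le8$ and that all the $O(L^2)$ errors in Lemma~\ref{lem:geometry} have norm at most $L^{-3}$. By \eqref{eq:normA} and Markov's inequality, $\Pr(\mc E)\ge0.99$. On $\mc E$, the vector
\[
\theta^\circ=\sum_{k=0}^{L-1}(-1)^k\Big(1-\frac kL\Big)v_k
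\quad\text{satisfies}\quad
\Big\lVert A\theta^\circ-u_0-\frac\sigma L\sum_{k=1}^L(-1)^{k-1}u_k\Big\rVert\le L^{-2}\,.
\]
Hence $\norm{A\theta^\circ-u_0}^2\le2/L$ and $\norm{\theta^\circ}^2\le L$, so $\min\Phi\le3$. The minimizer of $\Phi$ then has norm at most $\sqrt{3L}$, and the instance satisfies \eqref{eq:bounds}. An $\eps$-accurate output has $\Phi(\theta)\le4$, and therefore
\[
\norm\theta\le2\sqrt L\,,\qquad\norm{A\theta-u_0}\le C_2/\sqrt L
\]
for an absolute constant $C_2\ge2$.

Let $K=\lfloor L/(32C_2^2)\rfloor$ and $w=\sigma u_0+\sum_{k=1}^K(-1)^ku_k$. Then $\inp{w,u_0}=\sigma$. On $\mc E$ we have $\norm w\le\sqrt{2K}$ and, by telescoping, $\norm{A^\T w-(-1)^K\sigma v_K}\le L^{-2}$. For an accurate output it follows that
\[
\frac1{\sqrt2}\le\sigma=\inp{w,u_0-A\theta}+\inp{A^\T w,\theta}\le\frac14+|\inp{v_K,\theta}|+2L^{-3/2}\,.
\]
Consequently, $|\inp{v_K,\theta}|/\norm\theta\ge1/(5\sqrt L)$.

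Suppose that the expected cost is at most $b_0$ on every admissible design. Stop the protocol if it attempts to exceed $20b_0$ bits, and output zero in that case. On $\mc E$ it still succeeds with probability at least $2/3-1/20$. Thus, with probability at least $0.6$, the event $\mc E$ holds and the output is accurate. It follows that
\[
\E\,\frac{|\inp{v_K,\theta}|}{\norm\theta}>\zeta:=\frac1{10\sqrt L}\,.
\]
Since $K^7\zeta^{-12}\le CT^{13}$, the hypotheses of Theorem~\ref{thm:speed} on $K$, $\zeta$, and $N$ hold. Hence $20b_0>cmNK$, which is the claim.\qed

\subsection{Proof of Theorem~\ref{thm:samples}}
Set $N=m\lfloor d/m\rfloor$ and $\lambda=m\mu$. The hypotheses make $\lambda$ and $\eps$ smaller than any given constant. Define $\tau\in(0,1)$ by $\lambda\tau=\sigma^2(1-\tau)^2$. Then
\[
\eps^{1/4}/2\le\sqrt\lambda/2\le1-\tau\le\sqrt{2\lambda}\le1/2\,.
\]
Regard $\R^N$ as a subspace of $\R^d$, and give agent $j$ the function
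\[
F_j(w)=\frac12\norm{P_jw}^2+\frac\mu2\norm w^2-\frac{\sigma(1-\tau+\lambda)}m\inp{u_0,w}\,.
\]
Its Hessian lies between $\mu I$ and $(1+\mu)I=\kappa\mu I$. The minimizer of the average solves $(AA^\T+\lambda I)\hat w=\sigma(1-\tau+\lambda)u_0$.

Let $L=\lceil10\ln(1/\eps)/(1-\tau)\rceil$, so that $L\le1/\eps$ and $\tau^L\le\eps^{10}$. We have $m\le\eps^{-1/2}$ and $d\ge\eps^{-C}$. Hence, with probability at least $0.99$, $\norm A\le8$ and all the errors in Lemma~\ref{lem:geometry} are at most $\eps^{10}$. On this event, the vector $w^\circ=\sigma u_0+\sum_{k=1}^L(-\tau)^ku_k$ satisfies
\begin{align*}
A^\T w^\circ&=\sigma(1-\tau)\sum_{k=0}^L(-\tau)^kv_k+O(\eps^9)\,,\\
(AA^\T+\lambda I)w^\circ&=\sigma(1-\tau+\lambda)u_0+O(\eps^9)\,,
\end{align*}
where the second line uses the definition of $\tau$. As $\lambda\ge\eps$, we get $\norm{\hat w-w^\circ}=O(\eps^8)$ and $\norm{\hat w}\le2\eps^{-1/8}$.

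Let $K=\lfloor\ln(1/\eps)/(8(1-\tau))\rfloor$, so that $\tau^K\ge\eps^{1/4}$. From the result $w$ of the protocol, agent $j$ computes $\theta_j=P_jw$. If $w$ is accurate, then $\norm\theta\le32\eps^{-1/8}$ and
\[
|\inp{v_K,\theta}|\ge\sigma(1-\tau)\tau^K-O(\eps^{7/8})\ge\eps^{1/2}/4\,.
\]
The ratio $|\inp{v_K,\theta}|/\norm\theta$ is then at least $2\eps$. After truncating the protocol as in the previous proof, the expected ratio exceeds $\zeta=\eps$. Theorem~\ref{thm:speed} applies, because $K\ge c\sqrt{\kappa/m}\ln(1/\eps)$ and $\kappa\ge Cm$ give $\zeta\ge e^{-cK}$, while $m^{13}K^7\zeta^{-12}$ is at most a fixed power of $1/\eps$. The cost is therefore at least $cmNK\ge c'd\sqrt{m\kappa}\ln(1/\eps)$.\qed

\subsection{Proof of Proposition~\ref{prop:upper}}
In the smooth case let $H=\rho^2/2$. In the Lipschitz case let $H=2\rho^2/\eps$, and replace each loss by its $H$-smooth Moreau envelope, which is smaller by at most $\eps/4$. Add $\eps\norm{\theta_j}^2/(4R^2)$ and the constraint $\norm{\theta_j}\le R$ to each $r_j$. Comparison with $\hat\theta$ shows that the new minimizer $\tilde\theta$ has norm at most $\sqrt2R$, and that it suffices to solve the new problem to accuracy $\eps/2$. The loss term is $\bar H$-smooth with $\bar H=H\chi^2/n$, and $\bar HR^2\le2\eps T^2$.

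Run the accelerated proximal gradient method from zero. With gradient errors $e_i$, its optimality gap after $k$ steps is at most
\[
\frac{2\bar H}{(k+1)^2}\Big(\norm{\tilde\theta}+\frac2{\bar H}\sum_{i=1}^ki\norm{e_i}\Big)^2
\]
by \cite[Proposition 2]{SLB11}. For $k=\lceil10T\rceil$ and $\norm{e_i}\le\bar HR/k^2$, this is at most $\eps/2$.

The proximal steps are local. To compute a gradient, the agents add the vectors $X_j\theta_j$ along a spanning tree towards agent $1$, rounding each partial sum to accuracy $\chi R/(2mk^2)$. Agent $1$ returns the vector of loss derivatives to accuracy $H\chi R/(2k^2)$. This gives the required bound on $e_i$. The partial sums have norm $O(\sqrt m\chi R)$, and the vector of derivatives is within $O(H\sqrt m\chi R)$ of its value at zero. Using Euclidean nets, each of the $2(m-1)$ messages of an iteration has $O(n\log(mT))$ bits.

The value at zero is sent once. Its norm is at most $\rho\sqrt n$ in the Lipschitz case, and at most $\rho(\sum_i\ell_i(0))^{1/2}$ in the smooth case. The latter accounts for the additional term.\qed

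\section{Auxiliary lemmas}\label{apx:aux}
We use the following form of concentration on the sphere \cite[Lemma 5.3.2]{Ver18}. If $x$ is uniform on the unit sphere of $\R^{N'}$ and $Q$ is a projection of rank $k$, then $\big|\norm{Qx}-\sqrt{k/N'}\big|>t$ with probability at most $2e^{-ct^2N'}$. In \eqref{eq:query} we have $|\E\beta-p|\le2\dim U/N$. Therefore, for any fixed subspace $W$, each of the inequalities
\begin{equation}\label{eq:sphere}
|\sqrt\beta-\sqrt p|\le\sqrt{2\dim U/N}+t\,,\qquad\norm{Q_Wg}\le\sqrt{2\dim W/N}+t
\end{equation}
fails with $\nu_U$-probability at most $2e^{-ct^2N}$.

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Given $\mc H_{k-1}$, the vectors $g_{k,1},\dots,g_{k,m}$ are independent and centered, and their second moments are at most $2I/N$. They are orthogonal to $u_0$. This gives the claims about $\inp{u_k,u_l}$, and also $\E(\norm{f_{k,j}}^2-1)^2\le4/N$. Since $f_{k,j}$ is conditionally independent of $E_{k,j}$, we have $\E\norm{Q_{E_{k,j}}f_{k,j}}^2\le4k/N$. Together with \eqref{eq:sphere} and \eqref{eq:query}, these bounds show that for $k\le L$,
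\begin{equation}\label{eq:chain-errors}
\begin{gathered}
\norm{f_{k,j}-\hat f_{k,j}}_{L^2}+\big\lVert\sqrt{\beta_{k,j}}-\sqrt p\big\rVert_{L^2}+\big\lVert\sqrt{1-\beta_{k,j}}-\sigma\big\rVert_{L^2}\le C\sqrt{L/N}\,,\\
\norm{M_jf_{k,j}-g_{k+1,j}}_{L^2}\le C\sqrt{mL/N}\,.
\end{gathered}
\end{equation}
The unit vector $a_{k,j}=\sqrt{\beta_{k,j}}\,\hat f_{k,j}+\sqrt{1-\beta_{k,j}}\,g_{k+1,j}$ lies in $E_{k+1,j}$ and is orthogonal to $E_{k,j}$. Hence the $v_k$ are orthonormal, and
\begin{equation}\label{eq:a}
\norm{a_{k,j}-\sqrt p\,f_{k,j}-\sigma g_{k+1,j}}_{L^2}\le C\sqrt{L/N}\,.
\end{equation}
Summing over $j$, and using $\frac1m\sum_jf_{k,j}=\sigma_ku_k$, gives the relation for $Av_k$.

For $k\ge1$ we have $u_k=\sqrt p\,g_{k,j}+\sigma f_{k,j}$. Furthermore,
\[
P_jg_{k,j}=\sqrt{1-\beta_{k-1,j}}\,a_{k-1,j}\,,\qquad P_j\hat f_{k,j}=\sqrt{\beta_{k,j}}\,a_{k,j}\,.
\]
So $P_ju_k=\sqrt p\,\sigma(a_{k-1,j}+a_{k,j})$ up to an $L^2$ error $C\sqrt{L/N}$. Together with $P_ju_0=\sqrt{\beta_{0,j}}\,a_{0,j}$, this gives the relation for $A^\T u_k$.
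\end{proof}

\begin{lem}\label{lem:concentration}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $0<s\le1$, $\dim U\le pN/2$, and $\dim U+\dim W+1\le c_0s^2N$. Then $\nu_U(\mc D_s(f,W))\le e^{-4c_0s^2N}$ for every $f\perp U$.
\end{lem}
\begin{proof}
We may assume that $\norm f=1$. For small $c_0$, \eqref{eq:sphere} shows that $|\sqrt\beta-\sqrt p|\le s/6$ and $\norm{Q_Wg}\le s/6$ outside an event of the stated probability. In that case
\[
\norm{Q_W(P-pI)f}\le|\beta-p|+\sqrt\beta\,\norm{Q_Wg}\le\frac s3\big(\sqrt\beta+\sqrt p\big)\,.
\]
From $\sqrt\beta\le\norm{(P-pI)f}+p$ and $p\le1/2$ we obtain
\[
\frac{(\sqrt\beta+\sqrt p)^2}{p(1-p)}\le4\norm{Mf}^2+\frac{4p+2}{1-p}\le8\big(\norm{Mf}^2+1\big)\,.
\]
Thus $\mc D_s(f,W)$ does not occur.
\end{proof}

The last lemma says that a similar bound holds after conditioning on any set that is not too small, once a few more queries have been revealed. Its parameters are those of Appendix~\ref{apx:speed}.

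\begin{lem}\label{lem:regular}
Let $\dim E\le2K$ and $\nu_E(S)\ge e^{-mNK}$, and let $P$ have the law $\nu_E(\cdot\mid S)$. There is a statistic $Z$ of $P$ that determines a $P$-invariant subspace $U$ with $\dim U\le D_0$, and a failure event of probability at most $\xi$, such that outside this event
\begin{equation}\label{eq:regular}
\Pr\big(\mc D_s(f,W)\mid Z\big)\le e^{-c_0s^2N}
\end{equation}
for all $f\perp U$, all $W$ with $\dim W\le2D$, and $s\in\{\xi,1/4\}$.
\end{lem}
\begin{proof}
Put $\Lambda_s=c_0s^2N$ and $\Lambda=\Lambda_\xi$. We maintain a pair $(U,S)$, initially $(E,S)$, such that the conditional law of $P$ is $\nu_U(\cdot\mid S)$. Its \emph{deficiency} is $-\ln\nu_U(S)$, which is nonnegative and is initially at most $mNK$.

If \eqref{eq:regular} holds for the current law, we stop. Otherwise we take a violating event $\mc D=\mc D_s(f,W)$ and ask whether it occurs. If it does not, we replace $S$ by $S\setminus\mc D$. If it does, we reveal $Pf$, which determines $\mc D$, and replace $U$ by $\tilde U=U+\spn(f,Pf)$. The statistic $Z$ is the record of this procedure.

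The choices can be made measurably in the data. We may take $\dim W=2D$, and $\mc D_s(f,W)$ is defined by a strict inequality that is continuous in $(f,W)$. By Fatou's lemma the violating pairs form an open set. It therefore suffices to take the first violation in a fixed countable dense list of pairs, with $f$ projected onto $U^\perp$.

A \emph{stage} is a run of negative answers that ends with a positive answer or with stopping. We declare failure, and stop, in either of the following cases.

First, the negative answers of a stage may raise the deficiency by more than $\Lambda$. The sets visited along a run of negative answers are determined at the start of the stage, and each is reached with probability equal to its relative measure. So this case has probability at most $e^{-\Lambda}$. Every negative answer raises the deficiency by at least $e^{-\Lambda_{1/4}}$, so each stage is finite.

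Second, a positive answer may fail to lower the deficiency by $2\Lambda_s$. By \eqref{eq:room} and Lemma~\ref{lem:concentration}, $\nu_U(\mc D)\le e^{-4\Lambda_s}$. The violation means that $\nu_U(S\cap\mc D)>e^{-\Lambda_s}\nu_U(S)$. Since $\nu_{\tilde U}(S)=\nu_U(S\mid Pf)$, we have
\[
\nu_U\Big(\nu_{\tilde U}(S)<e^{2\Lambda_s}\nu_U(S)\ \Big|\ S\cap\mc D\Big)
\le\frac{e^{2\Lambda_s}\nu_U(S)\,\nu_U(\mc D)}{\nu_U(S\cap\mc D)}\le e^{-\Lambda_s}\le e^{-\Lambda}\,.
\]

Every stage other than the last lowers the deficiency by at least $\Lambda$. Hence there are at most $mNK/\Lambda+1\le D_0/2$ stages, and throughout the procedure
\[
\dim U\le2K+\frac{2mK}{c_0\xi^2}+2\le D_0\,.
\]
By \eqref{eq:room}, the probability of failure is at most $D_0e^{-\Lambda}\le D_0/(4D)\le\xi$.
\end{proof}

\end{document}
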